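# Increasing Depth Can Lead to Test Risk of Any Shape, but Only at Bounded Speed, in the Pooled Linear Convolutional NTK

Claude

*Autonomous unpublished manuscript*

## Abstract

Nichani, Radhakrishnan and Uhler proposed the linear convolutional neural tangent kernel (CNTK) as a model of why test risk is U-shaped in depth. We ask how much can be proved about the risk curve in their model without further assumptions on the data. We consider zero padding, average pooling, and $n$ Gaussian images with $p$ pixels, with signal power at most one and a fixed positive noise level. For large $n<p$ and every covariance, we prove that the risk, truncated at a constant, is a Lipschitz function of $p/D$ at depths $D$ between order $\sqrt p$ and order $p$. For $p^{1/2}\le n\le p^{3/4}$ we prove a converse: every $[0,1]$-valued function of $p/D$ with a small enough Lipschitz constant is uniformly close to a risk curve on such a range of depths. For these sample sizes, the largest number of times that the risk can climb from $1/3$ to $2/3$ is $\Theta(\sqrt p)$, whereas a U-shaped curve does so at most once. The examples use ill-conditioned covariances.

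## 1 Introduction

A network that interpolates its training data can be enlarged through width or through depth. Nichani, Radhakrishnan and Uhler [1] found experimentally that, as an interpolating convolutional network becomes deeper, its test risk first falls and then rises. To explain this, they showed that the linear CNTK of depth $D$ is $x^T\Theta_Dx'$ for an explicit matrix $\Theta_D$, and they studied ridgeless regression with this kernel on Gaussian data. They proved that the variance is smallest when $\Theta$ is proportional to the inverse data covariance, and that the bias decreases as $\Theta$ moves toward $\beta\beta^T$, where $\beta$ is the true predictor.

These results do not determine the risk along the actual sequence $\Theta_0,\Theta_1,\dots$. Since this sequence comes from one simple linear recursion, one might hope to improve them to a proof of the U-shape, or at least to a constant bound on the number of descents.

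In this work, we find how far such an improvement can go for pooling networks with zero padding. Our contributions are the following.

1. **A speed limit for all covariances** (Sections 3.1 and 3.2). For $C\sqrt p\le D\le p/25$, one layer moves $\Theta_D$ by $O(p/D^2)$ in Hilbert's projective metric. For bounded signal power, positive noise and large $n$, the truncated risk is Lipschitz in this metric, with a constant independent of the dimension and the covariance.
2. **A matching construction** (Section 3.3). Every sufficiently slowly varying $[0,1]$-valued function of $p/D$ is approximately a risk curve, at all depths that are large compared with $\max\{\sqrt p,\,p/n,\,n^2/p\}$ and small compared with $p$. The direction of $\beta$ can be the same for all curves.
3. **Sharp counts** (Section 3.3). For $p^{1/2}\le n\le p^{3/4}$, the worst-case number of ascents of constant height, over all depths, is $\Theta(\sqrt p)$. We also find the order of the number of depths in a window $[L,2L]$, with $\sqrt p\ll L\ll p$, that a grid search must try.

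## 2 Related Work

**Depth in Convolutional Kernels.** The CNTK was computed in [2], and its infinite-depth behavior under circular padding was studied in [3]. The closest work to ours is [1], from which we take the model, the recursion for $\Theta_D$ and the eigenvalues of that recursion. Counting paths through convolutional layers is a known tool for receptive fields [4] and kernel eigenvalues [5]. Here we need relative estimates for the change caused by one layer, including in directions where the kernel is exponentially small.

**Multiple Descent.** The idea of designing a risk curve is due to Chen, Min, Belkin and Karbasi [6]. They add features one at a time and choose each new feature's distribution so as to prescribe whether the risk rises or falls. Other forms of multiple descent appear in [7, 8, 9]. In our setting the features and the sample size stay fixed, and the architecture dictates the sequence of estimators. We prescribe the values of the risk and prove a matching limit on what can be prescribed. We know of no earlier result of either kind for depth.

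**Ridgeless Regression.** For a given kernel and covariance, the risk is well understood under spectral assumptions [10, 11, 12]. We borrow from this literature the principle that many weak features act as a ridge penalty. Lemma 3 is a version of it, proved here for completeness. One step in the proof of Proposition 1 is a standard argument for random sections of ellipsoids [13].

## 3 The Effect of Depth in the Linear CNTK

We first bound how fast the kernel changes with depth and transfer this bound to the risk. We then construct data for which the bound is attained. All proofs are in Appendix A.

### 3.1 The Speed of the Feature Transformation

Inputs are $s\times s$ images, and $p=s^2$. The network has $3\times3$ filters, zero padding and global average pooling. By Theorem 1 of [1] and its two-dimensional form, the feature transformation is, up to a positive scalar,

$$\Theta_D=\Phi_D\otimes\Phi_D,\qquad \Phi_0(i,j)=1,\qquad \Phi_{D+1}(i,j)=\frac13\sum_{k=-1}^1\Phi_D(i+k,j+k).\tag{1}$$

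Here $1\le i,j\le s$, and entries outside this range are zero. We will see that $\Theta_D$ is positive definite for $D\ge2s$.

Ridgeless regression ignores the scale of the kernel. We therefore compare positive definite matrices in Hilbert's projective metric,

$$d(\Theta,\Theta')=\min\{t\ge0:\ \Theta\preceq c\,\Theta'\preceq e^t\Theta\text{ for some }c>0\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for $s\ge C$,*

$$d(\Theta_D,\Theta_{D+1})\le\frac{Cp}{D^2}\quad\text{if }C\sqrt p\le D\le \frac p{25},\qquad\text{and}\qquad\sum_{D>p/25}d(\Theta_D,\Theta_{D+1})\le C\log^3p.$$

### 3.2 Regression with Nearby Feature Transformations

We use the regression model of [1]. The $n<p$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $Y=X\beta+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I_n)$. Writing $\|v\|_\Sigma^2=v^T\Sigma v$, the estimator and its excess risk are

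$$\hat\beta=\Theta X^T(X\Theta X^T)^{-1}Y,\qquad\mathcal R(\Theta)=\mathbb E\|\hat\beta-\beta\|_\Sigma^2.$$

The risk is the sum of the bias $\mathcal B$, its value at $\sigma=0$, and the variance $\mathcal V$, its value at $\beta=0$. For $\Theta=\Theta_D$ we write $\mathcal R_D,\mathcal B_D,\mathcal V_D$. At shallow depths where the inverse does not exist, we use the pseudoinverse.

Call $(\Sigma,\beta)$ *admissible* if $\Sigma\succ0$ and $\|\beta\|_\Sigma\le1$. The zero predictor then has risk at most $1$.

**Proposition 1.** *For $\sigma,M>0$ there is $C=C(\sigma,M)$ with the following property. In any dimension $p>n\ge C$, for all admissible $(\Sigma,\beta)$ and all $\Theta,\Theta'\succ0$,*

$$\big|\min\{\mathcal R(\Theta),M\}-\min\{\mathcal R(\Theta'),M\}\big|\le C\,d(\Theta,\Theta').$$

No spectral assumption is needed, because bounded risk under noise already forces the required regularity. Combining this with Theorem 1 gives the speed limit.

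**Theorem 2.** *For $\sigma,M>0$ there is $C=C(\sigma,M)$ with the following property. Let $p>n\ge C$, let $(\Sigma,\beta)$ be admissible, and put $\bar{\mathcal R}_D=\min\{\mathcal R_D,M\}$. Then*

$$|\bar{\mathcal R}_D-\bar{\mathcal R}_{D'}|\le C\left|\frac pD-\frac p{D'}\right|\qquad\text{for all }D,D'\in[C\sqrt p,\ p/25].$$

*Moreover, for every $L\ge1$,*

$$\sum_{D\ge L}|\bar{\mathcal R}_{D+1}-\bar{\mathcal R}_D|\le C\big(\min\{\sqrt p,\ p/L\}+\log^3p\big).$$

### 3.3 Prescribing the Risk Curve

Let $L_0=\max\{\sqrt p,\ p/n,\ n^2/p\}$. Note that $L_0=\sqrt p$ when $p^{1/2}\le n\le p^{3/4}$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all $n<p=s^2$. Let $f:\mathbb R\to[0,1]$ be $\delta$-Lipschitz, and let $\beta_0$ be a nonzero image that is constant on the top-left quadrant. Then there are $\Sigma\succ0$ and a multiple $\beta$ of $\beta_0$, with $\|\beta\|_\Sigma=1$, such that*

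$$|\mathcal B_D-f(p/D)|\le\epsilon\quad\text{and}\quad\mathcal V_D\le\epsilon\sigma^2\qquad\text{for every depth }D\in[L_0/\delta,\ \delta p].$$

At all these depths the kernel has full rank and the estimator interpolates. The variance stays small, so the oscillations are not interpolation peaks.

Say that the risk has *$k$ ascents* if there are depths $D_1<D_1'<\dots<D_k<D_k'$ with $\mathcal R_{D_i}\le1/3$ and $\mathcal R_{D_i'}\ge2/3$ for all $i$.

**Corollary 1.** *Fix $\sigma>0$, and let $p\to\infty$ with $p^{1/2}\le n\le p^{3/4}$.*

*(a) If $\sqrt p\ll L\ll p$ and $\psi:[1,2]\to[0,1]$ is continuous, there are admissible pairs with $\max_{L\le D\le2L}|\mathcal R_D-\psi(D/L)|\to0$.*

*(b) The largest number of ascents over admissible pairs is $\Theta(\sqrt p)$. If only depths $D\ge L$ are counted, where $\sqrt p\le L\le p/\log^3p$, it is $\Theta(p/L)$.*

*(c) Let $\sqrt p\ll L\ll p$. Call a set of depths in $[L,2L]$ sufficient if it contains a depth of risk below $2/3$ for every admissible pair with $\min_{L\le D\le2L}\mathcal R_D\le1/3$. The smallest sufficient set has size $\Theta(p/L)$.*

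**Remarks on the Construction.** Put $t=p/D$. Up to a common factor, the kernel gives a $2\times2$ checkerboard at position $(a,b)$ a weight of roughly $\exp(-3t(a^2+b^2)/4p)$. We place such patterns on three rings around a corner. The middle ring carries independent noise, which acts as a ridge penalty. Relative to it, the inner ring gains weight as $t$ grows and the outer ring loses weight.

An inner pattern carries a large random mask, and a paired outer pattern carries the same mask plus the signal. Recovering the signal requires both, so the pair is useful only during a bounded interval of $t$. Superposing many pairs draws the curve.

**Remarks on Alignment.** In the MNIST experiment of [1], the best depth is close to the one at which $\Theta_D$ aligns best with $\beta\beta^T$. This alignment depends only on $D$ and the direction of $\beta$. In Theorem 3 that direction is the same for every $f$, for example the all-ones image. A theorem that locates the best depth by alignment therefore needs a hypothesis on $\Sigma$.

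## 4 Discussion

For $p^{1/2}\le n\le p^{3/4}$ and depths between order $\sqrt p$ and order $p$, Theorems 2 and 3 describe the possible risk curves, truncated at $1$. Up to constants and a small error, they are the Lipschitz functions of $p/D$. This contradicts neither the formal statements nor the experiments of [1]. It shows that the U-shape observed there depends on properties of the data as well as on the architecture.

Our covariances are very ill-conditioned, with little variance along $\beta$, and they are not models of natural images. It would be interesting to know which further assumptions force few ascents. We do not claim that the upper bound $O(\sqrt p)$ is sharp for other sample sizes, or that the $\log^3p$ term is sharp. We also do not treat flattening networks or nonlinear kernels.

## Appendix A: Proofs

Positive constants $c,C$ may change from line to line. We write $\operatorname{sv}_j$ for the $j$th largest singular value. For a random scalar, vector or matrix $V$, the notation $V=O_*(v)$ means that $(\mathbb E\|V\|^j)^{1/j}\le C_jv$ for each fixed $j$, once $n$ is large. Such bounds multiply, by Hölder's inequality.

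Let $S_t$ be the random walk from $0$ with independent steps uniform on $\{-1,0,1\}$. We use four standard facts.

**(F1)** [14] Uniformly as $D\to\infty$ and $k/D\to0$,
$$\mathbb P(S_D=k)=(1+o(1))\sqrt{3/(4\pi D)}\;e^{-D\mathcal I(k/D)}.$$
The rate function $\mathcal I$ is even and analytic near $0$, with $\mathcal I(u)=\frac34u^2+O(u^4)$. Summing over $r\le k\le r+\sqrt D$ gives $\mathbb P(S_D\ge r)\ge ce^{-Cr^2/D}$ for $r\ge1$ and $D\ge Cr$.

**(F2)** [15, Proposition A.3] An $N\times m$ standard Gaussian matrix with $2\le m\le N$ satisfies
$$\mathbb P\Big(\operatorname{sv}_m\le u\,\frac{N-m+1}{e\sqrt N}\Big)\le u^{N-m+1}.$$
Hence, if $m/N$ is bounded away from $1$, each fixed moment of $N/\operatorname{sv}_m^2$ is bounded for large $N$.

**(F3)** If $Z$ is standard Gaussian with $m$ rows and $\Lambda\succeq0$, then
$$Z\Lambda Z^T-(\operatorname{tr}\Lambda)I=O_*\big(\sqrt{m\|\Lambda\|\operatorname{tr}\Lambda}+m\|\Lambda\|\big).$$
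This is Bernstein's inequality with a union bound over a $1/4$-net of the sphere.

**(F4)** (Quarter-circle law.) For an $n\times n$ standard Gaussian matrix $Z$, the empirical distribution of the singular values of $Z/\sqrt n$ converges in probability to the density $\pi^{-1}\sqrt{4-u^2}$ on $[0,2]$.

### A.1 Proof of Theorem 1

Let $A=-\min_{t\le D}S_t$ and $B=\max_{t\le D}S_t$, and put $w_D(a,b)=\mathbb P(A=a,B=b)$. Let $\chi_{a,b}\in\mathbb R^s$ be the indicator of $\{a+1,\dots,s-b\}$, which is zero if $a+b\ge s$. By (1), $\Phi_D(i,j)$ is the probability that both $i+S_t$ and $j+S_t$ stay in $\{1,\dots,s\}$ up to time $D$. Thus

$$x^T\Phi_Dx=\mathbb E\langle x,\chi_{A,B}\rangle^2=\sum_{a+b<s}w_D(a,b)\langle x,\chi_{a,b}\rangle^2.\tag{2}$$

For $D\ge2s$ every one-point interval has positive weight, so $\Phi_D\succ0$.

Let $T_r$ be the $r\times r$ matrix with entries $\frac13\mathbf 1\{|i-j|\le1\}$. Its eigenvalues are $\frac13(1+2\cos\frac{\pi j}{r+1})$ for $1\le j\le r$. The largest, $\mu_r$, satisfies $1-\mu_r\asymp r^{-2}$.

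**Lemma 1.** *Let $a,b\ge0$, $r=a+b+1$, $D\ge1$ and $w_D=w_D(a,b)$. With absolute constants:*

*(a) $w_{D+1}\ge\mu_rw_D$.*

*(b) $w_D\ge cr^{-2}\mu_r^De^{-Cr^2/D}$ if $D\ge Cr$.*

*(c) $|w_{D+1}-w_D|\le C/D^2$.*

*(d) $|w_{D+1}-w_D|\le Cr^2D^{-2}w_D$ if $Cr\le D\le r^2$.*

*Proof.* If $r=1$, then $w_D=3^{-D}$ and the claims are immediate. Let $r\ge2$, $T=T_r$ and $\mu=\mu_r$.

*Step 1: decomposing the path.* After translation, $w_D$ is the probability that the walk from $a+1$ stays in $\{1,\dots,r\}$ and visits both ends by time $D$. Cut the path at its first visit to an end and at its last visit to the opposite end. By symmetry, $w$ is the convolution $E*k*H$, where:

- $E$ is the law of the first hitting time of $\{1,r\}$;
- $k_t=T^t(1,r)$, with $k_t=0$ for $t\le0$;
- $H_t$ is the probability that the walk from $r$ lies in $\{1,\dots,r-1\}$ at times $1,\dots,t$.

The expected exit time of $\{1,\dots,m\}$ from $i$ is $\frac32i(m+1-i)$. Hence $\sum_{t\ge0}H_t=(r+1)/2$, and

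$$w_D=\tfrac{r+1}2\,\mathbb E\,k_{D-U},\tag{3}$$

where $U=U_1+U_2$ for independent $U_1\sim E$ and $U_2\sim2H/(r+1)$.

The expected exit times involved are at most $r^2$. So $\mathbb P(U_1>t)$ and $H_t$ at least halve whenever $t$ increases by $2r^2$, and $\mathbb EU^2\le Cr^4$. Since $H$ is nonincreasing, we also get $\mathbb P(U_2\le t)\ge c\min\{1,t/r^2\}\ge ce^{-r^2/t}$. Finally $\mathbb P(U_1\le t)\ge\mathbb P(S_t\ge r)$. With (F1), these give

$$\mathbb P(U>D/2)\le Cr^4/D^2,\qquad \mathbb P(U\le D/2)\ge ce^{-Cr^2/D}\ \text{ if }D\ge Cr.\tag{4}$$

*Step 2: $k$ is log-concave.* This is a total positivity argument in the style of [16]. All $2\times2$ minors of $T$ are nonnegative, and by Cauchy–Binet so are those of $T^t$. We have $Te_1=(e_1+e_2)/3$ and $Te_r=(e_{r-1}+e_r)/3$. Therefore

$$k_{t+1}^2-k_tk_{t+2}=\det\big([e_1,\,Te_1]^T\,T^t\,[Te_r,\,e_r]\big)$$

is one ninth of such a minor, and is nonnegative. So $k_{t+1}/k_t$ is nonincreasing on the support $t\ge r-1$, and its limit is $\mu$. Using the top eigenvector of $T$,

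$$k_t/\mu^t\ \text{ is nondecreasing, with limit }\ \tfrac2{r+1}\sin^2\tfrac\pi{r+1}\le Cr^{-3}.\tag{5}$$

With (3), this proves (a).

*Step 3: the growth of $k$.* Put $m(\theta)=(1+2\cosh\theta)/3\le e^{\theta^2/2}$. The corner entry of $(m(\theta)I-T)^{-1}$ is

$$\sum_uk_u\,m(\theta)^{-u-1}=\frac{3\sinh\theta}{\sinh((r+1)\theta)}=\frac3{\sum_{j=0}^re^{(r-2j)\theta}}.\tag{6}$$

For $0<\theta\le1$ we have $(\log m)'\ge\theta/3$. Differentiating the logarithm of (6) shows that the law proportional to $k_um(\theta)^{-u}$ has mean at most $3r/\theta$.

Let $t\ge6r$ and $\theta=6r/t$, so that this mean is at most $t/2$. If $k_{t+1}>m(\theta)k_t$, log-concavity makes the law nondecreasing on $\{0,\dots,t+1\}$, and its mean is at least $(t+1)/2$. This is a contradiction, so

$$\mu k_t\le k_{t+1}\le e^{18r^2/t^2}k_t\qquad(t\ge6r).\tag{7}$$

*Step 4: the lower bound.* By (6), $\sum_tk_t=3/(r+1)$. By (5), the terms with $t>Cr^2$ contribute at most half of this. So some $t_*\le Cr^2$ has $k_{t_*}\ge cr^{-3}$. Using (5) above $t_*$ and (7) below it, we get $k_t\ge cr^{-3}\mu^te^{-Cr^2/t}$ for $t\ge6r$. Restricting (3) to $U\le D/2$ and using (4) proves (b).

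*Step 5: differences.* For $r-1\le t\le r^2$, use (5), and then (6) with $\theta=r/(2t)\in[1/(2r),1]$:

$$c\,t\,k_t\le\sum_{u=t}^{2t-1}k_u\le C\theta e^{t\theta^2-r\theta}\le C\frac rt\,e^{-r^2/(4t)}.$$

Together with (5) for $t>r^2$, this gives $k_t\le Cr^{-3}e^{-cr^2/t-ct/r^2}$ for all $t\ge1$. Now use (7) for $t\ge6r$, and $|k_{t+1}-k_t|\le k_t+k_{t+1}$ for $t<6r$. Absorbing powers of $r^2/(t+1)$ into the exponential, we obtain

$$|k_{t+1}-k_t|\le Cr^{-5}e^{-cr^2/(t+1)-ct/r^2}\qquad(t\ge0).\tag{8}$$

By (3), (4) and (8),
$$|w_{D+1}-w_D|\le Cr^{-4}\big(e^{-cD/r^2}+r^4/D^2\big)\le C/D^2,$$
which is (c).

For (d), fix a small constant $c_0$, take $D\ge6r/c_0$, and split (3) according to $t=D-U$. By (7), the terms with $t\ge c_0D$ contribute at most $Cc_0^{-2}r^2D^{-2}w_D$ to $|w_{D+1}-w_D|$. By (8), the others contribute at most $Cr^{-4}e^{-cr^2/(2c_0D)}$. For small $c_0$, part (b) bounds this by $Cr^{-2}w_D\le Cr^2D^{-2}w_D$. ∎

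Since $d(\Theta_D,\Theta_{D+1})\le2d(\Phi_D,\Phi_{D+1})$, it suffices to treat $\Phi_D$. We consider three ranges of depth.

**Depths $Cs\le D\le s^2/25$.** Let $m=\lceil\sqrt D\rceil$, so that $4m\le s$. By Lemma 1(d), one layer changes each weight in (2) with $\max\{a,b\}\ge m$ by a relative amount at most $Cs^2/D^2$.

For $a,b<m$, the weight changes by at most $C/D^2$, by Lemma 1(c). For these pairs,

$$\chi_{a,b}=\chi_{a+m,b}+\chi_{a,b+m}-\chi_{a+m,b+m}.$$

The $3m^2$ pairs on the right are distinct and have $m<r<4m$. By Lemma 1(b), each has weight at least $c/D$. Hence $\sum_{a,b<m}\langle x,\chi_{a,b}\rangle^2\le CD\,x^T\Phi_Dx$. Altogether,

$$|x^T(\Phi_{D+1}-\Phi_D)x|\le C\Big(\frac{s^2}{D^2}+\frac1D\Big)x^T\Phi_Dx\le\frac{Cp}{D^2}\,x^T\Phi_Dx.$$

When $D/s$ exceeds a large constant, the factor $Cp/D^2$ is at most $1/2$, and the first claim follows.

**Depths $s^2/25<D\le s^4$.** For every $D>s^2/25$, Lemma 1(b) gives

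$$\tilde w_D:=w_D/\mu_r^D\ge cs^{-2}\quad(r\le s),\qquad\Phi_D\succeq cs^{-2}\mu_s^DI.\tag{9}$$

The second bound uses the one-point intervals, which have $r=s$.

By inclusion–exclusion, $w_t$ is a signed sum of at most four survival probabilities $e_i^TT_{r'}^t\mathbf 1$ with $r'\le r$. Expanding in eigenvectors, $\tilde w_t=\sum_jc_j\rho_j^t$ with $\sum_j|c_j|\le4\sqrt s$ and $\rho_j\in[-\frac12,1]$.

Let $N=\lceil10\log_2s\rceil$ and $(D+1)/2\le t\le D+1$. For $\lambda\ge0$, truncating

$$e^{-\lambda t}=e^{-\lambda(D+1)}\sum_{i\ge0}\frac{\lambda^i(D+1-t)^i}{i!}$$

at degree $N$ costs at most $2^{-N}$. For integer $t$, terms with $\rho_j\le0$ have $|\rho_j^t|\le2^{-D/2}$. So some polynomial $P$ of degree at most $N$ agrees with $\tilde w_t$ at the integers of this interval, up to an error $s^{-9}\le\tilde w_D/D$.

By Lemma 1(a), $\tilde w$ is nondecreasing, so $\|P\|_\infty\le2\tilde w_{D+1}+\|P'\|_\infty$ on the interval. Markov's inequality for polynomials gives $\|P'\|_\infty\le4N^2\|P\|_\infty/D$. It follows that $\tilde w_{D+1}-\tilde w_D\le CN^2\tilde w_{D+1}/D$. Since $\mu_r\le\mu_s$,

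$$\Phi_{D+1}\preceq(1+C\log^2s/D)\,\mu_s\Phi_D.$$

For the reverse bound, fix a unit vector $x$, and let $\pi$ be the probability distribution on pairs $(a,b)$ proportional to the terms of (2). From $w_D\le4\sqrt s\,\mu_r^D$ and (9), we have $\mathbb E_\pi(\mu_s/\mu_r)^D\le Cs^6$. Lemma 1(a) and Jensen's inequality give

$$\frac{x^T\Phi_{D+1}x}{\mu_s\,x^T\Phi_Dx}\ge\mathbb E_\pi\frac{\mu_r}{\mu_s}\ge(Cs^6)^{-1/D}.$$

Thus $d(\Phi_D,\Phi_{D+1})\le C\log^2s/D$, and this range contributes $O(\log^3s)$ to the sum.

**Depths $D>s^4$.** Each entry of $\Phi_D$ has the form $e_i^TT_r^D\mathbf 1$ with $r\le s$. Every eigenvalue involved, other than $\mu_s$, has modulus at most $\mu_{s-1}\le\mu_se^{-c/s^3}$. Hence

$$\|\mu_s^{-D-1}\Phi_{D+1}-\mu_s^{-D}\Phi_D\|\le2s^{3/2}e^{-cD/s^3}.$$

By (9), this range contributes $O(1)$. ∎

### A.2 Proofs of Proposition 1 and Theorem 2

We work in whitened coordinates. Let $Z$ be standard Gaussian with $n$ rows, and define

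$$y=Z\gamma+\xi,\quad K=Z\Lambda Z^T,\quad W=\Lambda Z^TK^{-1},\quad\hat\gamma=Wy,\quad\mathsf R(\Lambda;\gamma)=\mathbb E\|\hat\gamma-\gamma\|^2.$$

If $\Sigma=GG^T$ with $G$ invertible, then substituting $X=ZG^T$ gives

$$\mathcal R(\Theta)=\mathsf R(G^T\Theta G;\,G^T\beta).\tag{10}$$

For any injective $G$, the map $\Theta\mapsto G^T\Theta G$ does not increase $d$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$. By rotation invariance, we may take $\Lambda$ diagonal in this subsection.

**Lemma 2.** *Fix $\alpha>0$. Let $\Lambda\succeq0$, $N\ge(1+\alpha)n$, $\lambda_N>0$ and $S=\sum_j\min\{\lambda_j,\lambda_N\}$. Then $K^{-1}=O_*(1/S)$, with constants depending on $\alpha$.*

*Proof.* The numbers $(N/S)\min\{\lambda_j,\lambda_N\}$ lie in $[0,1]$ and sum to $N$. They therefore form a convex combination of indicators of $N$-element sets $F$. So $K$ dominates a convex combination of the matrices $(S/N)Z_FZ_F^T$, where $Z_F$ consists of the columns in $F$. Now use the convexity of $K\mapsto\|K^{-1}\|$ and (F2). ∎

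*Proof of Proposition 1.* By symmetry we may assume $\mathsf R(\Lambda;\gamma)\le\mathsf R(\Lambda';\gamma)$. The claim is trivial unless $\mathsf R(\Lambda;\gamma)\le M$ and $d:=d(\Lambda,\Lambda')\le1$, so assume both. Constants may depend on $\sigma$ and $M$. Set

$$\alpha=\min\Big\{\frac1{10},\frac{\sigma^2}{1000M}\Big\},\qquad k=\lceil\alpha n\rceil,\qquad\kappa=\frac1n\sum_{j>n+k}\lambda_j.$$

Let $Z_1$ and $Z_2$ be the first $n-k$ and the first $n+k$ columns of $Z$. In Step 1, append zero eigenvalues and independent columns if $p<n+k$.

*Step 1: bounded risk forces $\lambda_{n-k}\le C\kappa$.* Let $K_0$ be the contribution to $K$ of the columns after the first $n+k$. For large $n$, the following hold together with probability at least $1/2$:

$$\operatorname{tr}K_0\le4n^2\kappa,\qquad\operatorname{sv}_{n-k}(Z_1)^2\ge cn,\qquad\operatorname{sv}_{n-3k}(Z_2)\le10\alpha\sqrt n.$$

The first is Markov's inequality and the second is (F2). For the third, (F4) shows that, with probability tending to one, the first $n$ columns have at least $5\alpha n\ge4k+1$ singular values below $10\alpha\sqrt n$. Adding $k$ columns shifts the index by at most $k$.

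On this event, $\operatorname{sv}_{k+1}(K_0)\le4n\kappa/\alpha$. Since $K\succeq\lambda_{n-k}Z_1Z_1^T$, we also have $\operatorname{sv}_{k+1}(K^{-1})\le1/(cn\lambda_{n-k})$. If $\lambda_{n-k}>C\kappa$ for a large enough $C$, then $\operatorname{sv}_{2k+1}(K_0K^{-1})\le1/2$.

The first $n+k$ rows $W_2$ of $W$ satisfy $Z_2W_2=I-K_0K^{-1}$. Weyl's inequalities would then give

$$\tfrac12\le\operatorname{sv}_{n-2k}(Z_2W_2)\le\operatorname{sv}_{n-3k}(Z_2)\operatorname{sv}_{k+1}(W_2).$$

Hence $\|W\|_F^2\ge k/(400\alpha^2n)\ge1/(400\alpha)$ on the event. So $\mathsf R(\Lambda;\gamma)\ge\sigma^2\mathbb E\|W\|_F^2\ge\sigma^2/(800\alpha)>M$, a contradiction. This proves $\lambda_{n-k}\le C\kappa$. In particular, $\kappa>0$ and $p>n+k$.

*Step 2: the null space of $Z$.* Write $Z=(Z_1,Z_3)$, and let $\Lambda_3$ be the block of $\Lambda$ belonging to $Z_3$. If $v=(v_1,v_3)$ satisfies $Zv=0$, then $Z_1v_1=-Z_3v_3$. Therefore

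$$\|v\|^2\le\rho\,\|v\|_{\Lambda^{-1}}^2,\qquad\rho=\lambda_{n-k}+\frac{\|Z_3\Lambda_3Z_3^T\|}{\operatorname{sv}_{n-k}(Z_1)^2}.$$

Step 1 gives $\|\Lambda_3\|\le C\kappa$ and $\operatorname{tr}\Lambda_3\le Cn\kappa$. So $\rho=O_*(\kappa)$ by (F2) and (F3). Lemma 2 with $N=n+k$ gives $K^{-1}=O_*(1/(n\kappa))$.

*Step 3: comparing the estimators.* Rescale so that $\Lambda\preceq\Lambda'\preceq e^d\Lambda$. Compute both estimators on the same data, and put $v=\hat\gamma'-\hat\gamma$. Both interpolate, so $Zv=0$. Hence $v^T\Lambda^{-1}\hat\gamma=v^T\Lambda'^{-1}\hat\gamma'=0$, and

$$e^{-d}\|v\|_{\Lambda^{-1}}^2\le v^T\Lambda'^{-1}v=v^T(\Lambda^{-1}-\Lambda'^{-1})\hat\gamma\le(1-e^{-d})\|v\|_{\Lambda^{-1}}\|\hat\gamma\|_{\Lambda^{-1}}.$$

We have $\|\hat\gamma\|_{\Lambda^{-1}}^2=y^TK^{-1}y$ and $\|y\|^2=O_*(n)$. Step 2 now yields

$$\mathbb E\|v\|^2\le(e^d-1)^2\,\mathbb E\big[\rho\,\|K^{-1}\|\,\|y\|^2\big]\le Cd^2.$$

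Thus $\sqrt{\mathsf R(\Lambda';\gamma)}\le\sqrt{\mathsf R(\Lambda;\gamma)}+Cd$. Squaring completes the proof. ∎

*Proof of Theorem 2.* Apply Proposition 1 and Theorem 1 to consecutive depths, and use $\sum_{D\le u<D'}u^{-2}\le2(1/D-1/D')$. Each of the $O(\sqrt p)$ shallow depths not covered by Theorem 1 adds at most $M$ to the sum. ∎

### A.3 Proof of Theorem 3

We first record that a flat tail acts as a ridge penalty.

**Lemma 3.** *Let $\sigma=1$, $\eta\le1/4$, and $n$ be at least a large absolute constant. Let $\Lambda=\Lambda_1\oplus\Lambda_2\succ0$ and $\kappa=\operatorname{tr}\Lambda_2/n$. Suppose that $\Lambda_1$ has dimension $2\le m\le\eta n$ and that $\|\Lambda_2\|\le\eta\kappa$. If $\gamma$ lies in the first block and $\|\gamma\|\le1$, then*

$$\Big|\sqrt{\mathsf R(\Lambda;\gamma)}-\|(I+\Lambda_1/\kappa)^{-1}\gamma\|\Big|\le C\sqrt\eta.$$

*Proof.* Rescale so that $\kappa=1$. Split $Z=(Z_1,Z_2)$ according to the blocks, and put $K_2=Z_2\Lambda_2Z_2^T$ and $Q=Z_1^TK_2^{-1}Z_1$.

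By (F3), both $K_2/n-I$ and $Z_1^TZ_1/n-I$ are $O_*(\sqrt\eta)$. Lemma 2 applies to $\Lambda_2$ with $N=2n$ and $S\ge n/2$, so $K_2^{-1}=O_*(1/n)$. Hence $Q-I=O_*(\sqrt\eta)$. By (F2), $\|Q^{-1}\|\le\|K_2\|/\operatorname{sv}_m(Z_1)^2=O_*(1)$.

The first block of the estimator is $\hat\gamma_1=(\Lambda_1^{-1}+Q)^{-1}Z_1^TK_2^{-1}y$. With $\gamma^*=(\Lambda_1^{-1}+I)^{-1}\gamma$, this gives

$$\hat\gamma_1-\gamma^*=(\Lambda_1^{-1}+Q)^{-1}\big[(Q-I)(\gamma-\gamma^*)+Z_1^TK_2^{-1}\xi\big].$$

The inverse has norm at most $\|Q^{-1}\|$. The noise term is conditionally Gaussian, with $\|Z_1^TK_2^{-1}\|_F=O_*(\sqrt{m/n})$. So $\hat\gamma_1-\gamma^*=O_*(\sqrt\eta)$.

The second block satisfies $\|\hat\gamma_2\|^2\le\|\Lambda_2\|\,y^TK^{-1}y=O_*(\eta)$. Finally, $\gamma-\gamma^*=(I+\Lambda_1)^{-1}\gamma$. ∎

**Parameters.** We choose $\eta$ small in terms of $\epsilon$, and then $\delta$ small in terms of $\eta$ and $\epsilon$. Below, $o(1)$ denotes quantities that can be made arbitrarily small in this way, uniformly in all other variables. Put

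$$\ell=\delta p/L_0=\delta\min\{s,\ n,\ p^2/n^2\}.$$

We may assume $\ell\ge1/\delta$, since otherwise the range of depths is empty. Then $s,n\ge\delta^{-2}$. The depths in question satisfy $s/D\le\delta$ and $t:=p/D\in[1/\delta,\ell]$.

Clip $f$ to $[\epsilon/4,1-\epsilon/4]$, at a cost of $\epsilon/4$, and put $F=f^{-1/2}-1$. Then $f=(1+F)^{-2}$, and $\log F$ is $\eta$-Lipschitz.

**Step 1: the kernel is nearly diagonal on checkerboards.** For $1\le a\le s/4$, let $\partial_a=e_{a+1}-e_a$. By reflection,

$$q(k):=\mathbb P(A=k)=\mathbb P(B=k)=\mathbb P(S_D=k)+\mathbb P(S_D=k+1),$$

which is nonincreasing in $k\ge0$.

Let $\mathcal E(u,v)$ be the event that the walk visits $u$ and later $v$, by time $D$. For $a,b\ge1$, reflection gives $\mathbb P(\mathcal E(b,-a))=\mathbb P(B\ge2b+a)$ and $\mathbb P(\mathcal E(-a,b))=\mathbb P(B\ge2a+b)$. The event $\{A=a,B\ge b\}$ is contained in

$$\big(\mathcal E(b,-a)\setminus\mathcal E(b,-a-1)\big)\cup\big(\mathcal E(-a,b)\setminus\mathcal E(-a-1,b)\big).$$

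Both are differences of nested events, so

$$\mathbb P(A=a,B\ge b)\le q(2b+a)+q(2a+b)+q(2a+b+1)\le3q(b).$$

Let $x=\sum_ax_a\partial_a$, with $x_a=0$ outside $[1,s/4]$. Then

$$\langle x,\chi_{A,B}\rangle-x_A=-x_A\mathbf 1\{A+B\ge s\}-x_{s-B}\mathbf 1\{A+B<s\}.$$

The right side has second moment at most $4\sum_ax_a^2q(s-a)$. By (F1), $q(s-a)\le Ce^{-c/\delta}q(a)$ for $a\le s/4$. So (2) gives $x^T\Phi_Dx=(1+o(1))\sum_aq(a)x_a^2$. Also by (F1), $q(a)$ equals $(1+o(1))e^{-D\mathcal I(a/D)}$ times a factor independent of $a$.

Call $\mathbf c=(a,b)$ with $1\le a,b\le s/4$ a *cell*. Define

$$\partial_{\mathbf c}=\partial_a\otimes\partial_b,\qquad\varphi_a(t)=\frac pt\,\mathcal I\Big(\frac{at}p\Big),\qquad\omega_{\mathbf c}(t)=e^{-\varphi_a(t)-\varphi_b(t)}.$$

Taking tensor products, we have shown that

$$d\Big(\big(\partial_{\mathbf c}^T\Theta_D\partial_{\mathbf c'}\big)_{\mathbf c,\mathbf c'},\ \operatorname{diag}\big(\omega_{\mathbf c}(p/D)\big)\Big)=o(1).\tag{11}$$

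We use $\varphi_a$ on all of $[0,2\ell]$, where $at/p\le\delta$. Differentiating the series $\mathcal I(u)/u=\frac34u+O(u^3)$ gives

$$\varphi_a'=\frac{3a^2}{4p}+O(\delta^2),\qquad\varphi_a''=O(\delta^2/\ell),\qquad\varphi_{a+1}'-\varphi_a'=O(1/s).\tag{12}$$

Let $h=1/100$. For $i=1,2,3$, let $\mathcal C_i$ be the ring of cells with $|3(a^2+b^2)/(4p)-ih|\le2\eta$. The rings are disjoint, each has at least $c\eta p$ cells, and

$$|(\log\omega_{\mathbf c})'+ih|\le3\eta\qquad(\mathbf c\in\mathcal C_i).\tag{13}$$

**Step 2: a flat background at every depth.** Put $\Gamma(t)=\exp(-2ht+\eta t^2/(2\ell))$. For $\mathbf c\in\mathcal C_2$ define

$$\nu_{\mathbf c}=\min_{0\le t\le\ell}\frac{\Gamma(t)}{\omega_{\mathbf c}(t)},\qquad\kappa(t)=\frac1n\sum_{\mathbf c\in\mathcal C_2}\nu_{\mathbf c}\,\omega_{\mathbf c}(t).$$

We claim that

$$\max_{\mathbf c\in\mathcal C_2}\nu_{\mathbf c}\,\omega_{\mathbf c}(t)\le\Gamma(t)\le\eta\,\kappa(t)\qquad(0\le t\le\ell).\tag{14}$$

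The first inequality holds by definition. For the second, let $g_{\mathbf c}=\log(\nu_{\mathbf c}\omega_{\mathbf c}/\Gamma)$. Its maximum on $[0,\ell]$ is $0$, and $g_{\mathbf c}''\le-\eta/(2\ell)$ by (12). Strong concavity gives $g_{\mathbf c}(t)\ge-\ell g_{\mathbf c}'(t)^2/\eta$. Hence $\nu_{\mathbf c}\omega_{\mathbf c}(t)\ge\Gamma(t)/e$ whenever

$$|\varphi_a'(t)+\varphi_b'(t)-2h+\eta t/\ell|\le\theta:=\sqrt{\eta/\ell}.\tag{15}$$

Since $\theta\le\sqrt{\eta\delta}$, every cell satisfying (15) lies in $\mathcal C_2$.

Fix $b\le s/10$. As $a$ runs from $1$ to $\lfloor s/4\rfloor$, the quantity $\varphi_a'+\varphi_b'$ moves from below $0.01$ to above $0.04$, in steps of size $O(1/s)$. Since $\theta s$ is large, at least $c\theta s$ values of $a$ satisfy (15). Summing over $b$ gives

$$n\kappa(t)\ge c\theta p\,\Gamma(t)\ge cn\sqrt{\eta/\delta}\;\Gamma(t),$$

where we used $\ell\le\delta p^2/n^2$. This proves (14).

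**Step 3: masked copies of the signal.** Let $J=\lfloor2\ell/\eta\rfloor$ and $t_j=j\eta$ for $1\le j\le J$. Because $\ell\le\delta\min\{s,n\}$, we have $J+1\le\eta n$, and we can choose distinct cells $\mathbf u_j\in\mathcal C_1$ and $\mathbf v_j\in\mathcal C_3$. Put $\alpha_j=2h\eta F(t_j)/\pi$.

Let $z$ be a standard Gaussian vector whose coordinates are a signal $z_0$, masks $z_1,\dots,z_J$, and background variables $z_{\mathbf c}$ for $\mathbf c\in\mathcal C_2$. For a large number $N$, define the random image

$$G_0z=\sum_{\mathbf c\in\mathcal C_2}\sqrt{\nu_{\mathbf c}}\,z_{\mathbf c}\partial_{\mathbf c}+\sum_{j=1}^J\sqrt{\alpha_j\kappa(t_j)}\left(\frac{Nz_j}{\sqrt{\omega_{\mathbf u_j}(t_j)}}\,\partial_{\mathbf u_j}+\frac{Nz_j+z_0}{\sqrt{\omega_{\mathbf v_j}(t_j)}}\,\partial_{\mathbf v_j}\right).$$

The map $G_0$ is injective. By (11), $G_0^T\Theta_DG_0$ is at distance $o(1)$ from $\Lambda(t)=\Lambda_1\oplus\Lambda_2$. Here $\Lambda_2=\operatorname{diag}(\nu_{\mathbf c}\omega_{\mathbf c}(t))$, and $\Lambda_1/\kappa(t)$ has the quadratic form

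$$\sum_j\alpha_j\big[U_j(Nz_j)^2+V_j(Nz_j+z_0)^2\big],\qquad U_j=\frac{\omega_{\mathbf u_j}(t)\,\kappa(t_j)}{\omega_{\mathbf u_j}(t_j)\,\kappa(t)},\quad V_j=\frac{\omega_{\mathbf v_j}(t)\,\kappa(t_j)}{\omega_{\mathbf v_j}(t_j)\,\kappa(t)}.$$

The bound on this distance does not depend on $N$.

Let $e_0$ be the coordinate vector of the signal, and put $\zeta_j=Nz_j$. The vector $(I+\Lambda_1/\kappa)^{-1}e_0$ minimizes

$$z_0^2+N^{-2}\|\zeta\|^2+\sum_j\alpha_j\big[U_j\zeta_j^2+V_j(\zeta_j+z_0)^2\big]-2z_0.$$

As $N\to\infty$, the quadratic part converges to a positive definite form in $(z_0,\zeta)$, so the minimizers converge. Minimizing the limit first over $\zeta$, and recalling that $z_j=\zeta_j/N$, we find

$$(I+\Lambda_1/\kappa)^{-1}e_0\longrightarrow\frac{e_0}{1+\Psi(t)},\qquad\Psi(t)=\sum_j\frac{\alpha_j}{U_j^{-1}+V_j^{-1}}.\tag{16}$$

There are finitely many depths in question. Fix $N$ so that the error in (16) is at most $\eta$ at all of them.

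**Step 4: the copies draw the curve.** By (13), $|(\log\kappa)'+2h|\le3\eta$. So $\log U_j$ and $-\log V_j$ are both within $6\eta|t-t_j|$ of $h(t-t_j)$. Since $\log F$ is $\eta$-Lipschitz,

$$\frac h\pi\sum_j\frac{\eta\,e^{-7\eta|t-t_j|}}{\cosh(h(t-t_j))}\le\frac{\Psi(t)}{F(t)}\le\frac h\pi\sum_j\frac{\eta\,e^{7\eta|t-t_j|}}{\cosh(h(t-t_j))}.$$

The grid $(t_j)$ has mesh $\eta$ and extends at least $1/\delta-\eta$ on each side of $t$. For small $\eta$ the summands are at most $2\eta e^{-h|t-t_j|/2}$. Both Riemann sums therefore tend, uniformly in $t$, to $\frac h\pi\int_{\mathbb R}\operatorname{sech}(hu)\,du=1$. Hence $(1+\Psi(t))^{-2}=f(t)+o(1)$.

Take $\sigma=1$. By (14), Lemma 3 applies to $\Lambda(t)$ with $\gamma=e_0$ and with $\gamma=0$. Proposition 1, with identity covariance and $M=2$, transfers its conclusions to the true kernel:

$$\mathsf R(G_0^T\Theta_DG_0;e_0)=f(p/D)+o(1),\qquad\mathsf R(G_0^T\Theta_DG_0;0)=o(1).\tag{17}$$

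**Step 5: full rank and the direction of $\beta$.** Normalize $\|\beta_0\|=1$. Each $\partial_{\mathbf c}$ sums to zero and is supported in the top-left quadrant. So the columns of $G_0$ lie in $\beta_0^\perp$.

For $\tau>0$, form a $p\times p$ matrix $G_\tau$ as follows. Add $\tau\beta_0$ to the signal column of $G_0$. Complete the other columns to a basis of $\beta_0^\perp$, and append the new vectors multiplied by $\tau$. Then $G_\tau$ is invertible and $G_\tau^T\beta_0=\tau e_0$. Set

$$\Sigma=G_\tau G_\tau^T,\qquad\beta=\beta_0/\tau.$$

Then $\|\beta\|_\Sigma=1$, and (10) gives $\mathcal R_D=\mathsf R(G_\tau^T\Theta_DG_\tau;e_0)$.

As $\tau\to0$, the matrix $G_\tau^T\Theta_DG_\tau$ tends to $G_0^T\Theta_DG_0\oplus0$. By (14), this limit has rank at least $|\mathcal C_2|\ge n/\eta\ge2n$. The whitened estimators thus converge almost surely. Moreover $\|\hat\gamma\|^2\le\|\Lambda\|\|K^{-1}\|\|y\|^2$, which stays bounded in $L^2$ by Lemma 2. So the expected risks converge too, for both $\gamma=e_0$ and $\gamma=0$.

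For small $\tau$, (17) therefore holds with $G_\tau$ in place of $G_0$, at all the depths in question. The bias is the difference of the two quantities in (17). The variance at noise level $\sigma$ is $\sigma^2$ times the second. This proves Theorem 3. ∎

### A.4 Proof of Corollary 1

Throughout, $L_0=\sqrt p$.

(a) By uniform approximation, we may assume that $\psi$ is Lipschitz. Put $f(t)=\psi(p/(Lt))$ on $[p/(2L),p/L]$, extended by constants. Its Lipschitz constant is $O(L/p)\to0$. So for each $\epsilon$, Theorem 3 applies on $[L,2L]$ once $p$ is large.

For the remaining parts, fix $\epsilon$ with $(1+\sigma^2)\epsilon\le1/10$, and take $\delta\le1/10$ from Theorem 3.

(b) Each ascent contributes at least $1/3$ to the total variation of $\min\{\mathcal R_D,1\}$, so Theorem 2 gives the upper bounds. For the lower bounds, let $f$ be a triangular wave between $0$ and $1$ with slopes $\pm\delta$. As $D$ runs through the integers in $[L/\delta,\delta p]$, the values $p/D$ cover $[1/\delta,\delta p/L]$ with gaps at most $1$. This gives at least $\delta^2p/(2L)-O(1)$ ascents. Taking $L=\sqrt p$ gives the count over all depths.

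(c) By Theorem 2 with $M=1$, a grid with spacing $\lfloor cL^2/p\rfloor$ is sufficient, and it has $O(p/L)$ elements.

Conversely, consider a set of at most $cp/L$ depths in $[L,2L]$, with $c$ small. Its values $p/D$ miss a subinterval of $[p/(2L),p/L]$ of length $4/\delta$. Choose a depth $D_0$ with $p/D_0$ within $1$ of the midpoint of this subinterval. Apply Theorem 3 with $f(t)=\min\{1,\delta|t-p/D_0|\}$. The risk is at most $1/10$ at $D_0$ and at least $9/10$ at every depth in the set, so the set is not sufficient. ∎
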